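\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\bar{\mathcal{R}}}

\title{A comparison proof of the optimality conditions for selector control of constrained monotone systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Taghavian, Drummond and Johansson showed that the bang-ride policy, which always applies the largest admissible input, solves a single-input, discrete-time monotone optimal control problem if the constrained outputs are decreasing in the state. This paper replaces their variational proof by a direct comparison: the bang-ride trajectory stays above every feasible trajectory. The proof uses only induction and the intermediate value theorem, and needs no differentiability. Comparing cumulative inputs gives an equally short proof of their theorem for linear monotone problems with a decreasing impulse response.
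\end{abstract}

\section{INTRODUCTION}
A simple way to operate a constrained system is to apply, at each instant, the largest input that the constraints allow. This is the \emph{bang-ride} policy. It can be realized by one controller per constraint and a selector that passes on the smallest of their signals. Constant-current-constant-voltage charging of a battery is a familiar example. Since the policy never looks ahead, it is optimal only when the problem has suitable structure.

Several works have looked for this structure. Park \emph{et al.}~\cite{park} used the maximum principle to obtain bang-ride solutions for single-particle battery models. Drummond \emph{et al.}~\cite{drummond} connected fast charging with monotone control systems~\cite{angeli} and derived a necessary condition for optimality. Taghavian, Drummond and Johansson~\cite{tdj} gave general sufficient conditions in discrete time. Their main theorem states that the bang-ride policy is optimal when the cost and the dynamics are increasing, and the constrained outputs increase strictly with the input and decrease with the state. Shi \emph{et al.}~\cite{shi} later obtained a continuous-time counterpart from the maximum principle, under regularity conditions on the optimal trajectory.

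The only earlier proof of the discrete-time theorem that we know is the one in~\cite{tdj}. It starts from an optimal sequence, which a preliminary lemma modifies so that a constraint is active at the final time. A backward induction then activates a constraint at each earlier time. Every step constructs a perturbation that keeps the later constraints active to first order, finds its sign by an inner induction over products of Jacobians, expands the cost, and distinguishes two cases, in one of which the construction is iterated.

\subsection{Contributions}
We prove the main theorem of~\cite{tdj} by running the bang-ride policy alongside an arbitrary feasible input (Theorem~\ref{thm:nonlinear}). If the policy is in the higher state, then the competitor's input is available to it too. It therefore applies an input at least as large, and is again in the higher state one step later. This is the entire optimality argument. The same inequality, combined with the intermediate value theorem, shows that the policy never runs out of admissible inputs.

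The proof dispenses with the differentiability assumptions of~\cite{tdj}, with the condition $\partial h_i/\partial u\neq0$, and with the assumption that the optimum is attained. Simultaneously active constraints need no separate treatment. The conclusion is also stronger, as the bang-ride input dominates every feasible input at every time.

We also prove the two linear theorems of~\cite{tdj}, and keep their numbering. For a decreasing impulse response (Theorem~\ref{thm:concave}), we retain a summation by parts from~\cite{tdj} and remove the variational argument around it. For the necessary and sufficient condition (Theorem~\ref{thm:iff}), the original proof is already short, and ours is essentially the same.

Section~\ref{sec:problems} states the problem and Section~\ref{sec:policy} defines the policy. The three theorems are proved in Section~\ref{sec:optimality}. Section~\ref{sec:charging} gives a consequence for battery charging, and Section~\ref{sec:conclusions} concludes.

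\subsection{Notation}
Inequalities between vectors or matrices hold entry by entry. As in~\cite[Def.~2]{tdj}, a function $g$ is \emph{increasing} on a set if $a\leq b$ implies $g(a)\leq g(b)$ for all $a,b$ in that set. It is \emph{decreasing} if $-g$ is increasing. Time indices are integers, and $y_{i,t}$ is entry $i$ of the vector $y_t$.

\section{MONOTONE OPTIMAL CONTROL PROBLEMS}\label{sec:problems}
Let the state $x_t\in\R^n$, input $u_t\in\R$ and output $y_t\in\R^p$ obey
\begin{equation}\label{eq:system}
x_{t+1}=f(x_t,u_t),\qquad y_t=h(x_t,u_t).
\end{equation}
With the initial state $x_0$ and the horizon $t_f$ fixed, the problem is
\begin{equation}\label{eq:problem}
\begin{array}{rl}
\underset{u}{\text{maximize}} & J(u)=\sum_{t=0}^{t_f}L(x_t,u_t)\\[2pt]
\text{subject to} & u_t\leq u_{\max},\quad t\in[0,t_f],\\
& y_t\leq y_{\max},\quad t\in[0,t_f].
\end{array}
\end{equation}
We treat the input bound as constraint number $0$ by writing
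\[
\bar h(z,v)=\begin{bmatrix}v\\ h(z,v)\end{bmatrix},\qquad
\bar y_{\max}=\begin{bmatrix}u_{\max}\\ y_{\max}\end{bmatrix},
\]
with entries indexed by $i=0,\dots,p$. An input value $v$ is \emph{admissible} at the state $z$ if $\bar h(z,v)\leq\bar y_{\max}$. A sequence $u$ is \emph{feasible} if $u_t$ is admissible at $x_t$ for all $t\in[0,t_f]$.

\begin{definition}\label{def:reach}
The cumulative reachable set $\Rb$ consists of the states $x_k$, $k\in[0,t_f]$, of all trajectories of \eqref{eq:system} from $x_0$ along which $u_t$ is admissible at $x_t$ for every $t\in[0,k]$.
\end{definition}

Following~\cite[Def.~1]{tdj}, the constraint at $t=k$ is included. Hence some input is admissible at each point of $\Rb$.

\begin{assumption}[monotone cost]\label{ass:L}
$L$ is increasing on $\R^n\times\R$.
\end{assumption}

\begin{assumption}[monotone system]\label{ass:f}
$f$ is continuous, and is increasing on $\Rb\times(-\infty,u_{\max}]$.
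\end{assumption}

\begin{assumption}[monotone constraint]\label{ass:h}
For $v\leq u_{\max}$, the map $h(\cdot,v)$ is continuous on $\R^n$. For $z\in\Rb$, each $h_i(z,\cdot)$ is continuous and strictly increasing on $\R$.
\end{assumption}

Assumptions 1--3 of~\cite{tdj} imply ours. They ask for differentiability in place of continuity, for a differentiable $L$, and for monotonicity of $f$ over a ball containing $\Rb$.

\subsection{Related problems}
A feasible set with a greatest element has one solution that serves all increasing objectives. This observation, with the order reversed, is the subject of the least-element theory of Cottle and Veinott~\cite{cottle} and Tamir~\cite{tamir}. It has been used in control for speed planning~\cite{consolini}. The induction by which we identify the greatest element is classical as well. It is the comparison principle for difference inequalities~\cite{lak}, known in algorithm design as showing that the greedy solution stays ahead~\cite{kt}. Our contribution is to apply it to \eqref{eq:problem} under hypotheses imposed on $\Rb$ alone. The proofs below invoke no result from these works or from~\cite{tdj}.

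\section{THE CLOSED-LOOP POLICY}\label{sec:policy}
For $z\in\Rb$, let $K_i(z)$ be the unique solution $v$ of $\bar h_i(z,v)=\bar y_{i,\max}$, or $+\infty$ if there is none. In particular, $K_0(z)=u_{\max}$. The bang-ride policy is the selector feedback
\begin{equation}\label{eq:selector}
u^{br}_t=K(x^{br}_t),\qquad K(z)=\min_{0\leq i\leq p}K_i(z),
\end{equation}
where $x^{br}$ is the resulting trajectory from $x_0$.

\begin{lemma}\label{lem:K}
Under Assumption~\ref{ass:h}, an input $v$ is admissible at $z\in\Rb$ if and only if $v\leq K(z)$. Moreover, $K$ is continuous on $\Rb$.
\end{lemma}
\begin{proof}
As a function of $v$, the difference $\bar h_i(z,v)-\bar y_{i,\max}$ is continuous, strictly increasing and somewhere nonpositive. It therefore has the sign of $v-K_i(z)$, which gives the first claim. For $v\leq u_{\max}$, these differences are continuous in $z$, so the sets $\{K<v\}$ and $\{K>v\}$ are open in $\Rb$. Since $K\leq u_{\max}$, this gives the second claim.
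\end{proof}

\section{OPTIMALITY OF BANG-RIDE POLICIES}\label{sec:optimality}
A small example shows that the feasibility of \eqref{eq:selector} is part of what must be proved. Take $n=p=t_f=1$, $x_0=u_{\max}=0$, $y_{\max}=1$, and
\[
f(z,v)=e^v,\quad h(z,v)=z+e^v,\quad L(z,v)=v.
\]
Assumptions~\ref{ass:L}--\ref{ass:h} hold, and $u_0=u_1=-\log2$ is feasible. The bang-ride policy, however, applies $u_0=0$ and arrives at $x_1=1$, where no input is admissible.

\subsection{Nonlinear systems}
Such a dead end cannot occur when the outputs decrease with the state. The following statement contains~\cite[Thm.~1]{tdj}.

\begin{theorem}\label{thm:nonlinear}
Suppose that problem \eqref{eq:problem} is feasible, that Assumptions~\ref{ass:L}--\ref{ass:h} hold, and that $h(\cdot,v)$ is decreasing on $\Rb$ for every $v\leq u_{\max}$. Then $u^{br}$ is well defined and feasible, and every feasible $u$, with trajectory $x$, satisfies
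\begin{equation}\label{eq:dominance}
u_t\leq u^{br}_t,\qquad x_t\leq x^{br}_t,\qquad t\in[0,t_f].
\end{equation}
In particular, $u^{br}$ is optimal.
\end{theorem}
\begin{proof}
Fix a feasible $u$ with trajectory $x$, so that $x_t\in\Rb$ for $t\in[0,t_f]$.

\smallskip\noindent\emph{Comparison.}
If $z\in\Rb$ and $z\geq x_t$, then
\begin{equation}\label{eq:copy}
h(z,u_t)\leq h(x_t,u_t)\leq y_{\max}.
\end{equation}
Thus $u_t$ is admissible at $z$, and Lemma~\ref{lem:K} and Assumption~\ref{ass:f} give
\begin{equation}\label{eq:step}
\begin{gathered}
u_t\leq K(z),\\
x_{t+1}\leq f(z,v)\quad\text{for all }v\in[u_t,K(z)].
\end{gathered}
\end{equation}
Provided that $x^{br}$ stays in $\Rb$, taking $z=x^{br}_t$ and $v=K(z)$ proves \eqref{eq:dominance} by induction from $x^{br}_0=x_0$. Then $u^{br}$ is feasible by Lemma~\ref{lem:K}, and $J(u)\leq J(u^{br})$ by Assumption~\ref{ass:L}.

\smallskip\noindent\emph{The trajectory stays in $\Rb$.}
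For $\lambda\in[0,1]$, let $x^\lambda$ be the trajectory from $x_0$ under the feedback
\[
u^\lambda_t=(1-\lambda)u_t+\lambda K(x^\lambda_t).
\]
It equals $x$ for $\lambda=0$ and $x^{br}$ for $\lambda=1$. Let $t\leq t_f$, and assume inductively that $x^\lambda_k\in\Rb$ for all $k<t$ and all $\lambda$. Applying \eqref{eq:step} at times $0,\dots,t-1$ shows that $x^\lambda_t$ is reached by admissible inputs and that $x^\lambda_t\geq x_t$. It remains to find an admissible input at $x^\lambda_t$. Fix $w<u_t$ and set
\[
\varphi(\lambda)=\max_{1\leq i\leq p}\bigl(h_i(x^\lambda_t,w)-y_{i,\max}\bigr).
\]
This function is continuous because $f$, $K$ and $h(\cdot,w)$ are, and $\varphi(0)<0$ because $w<u_t$. Whenever $\varphi(\lambda)\leq0$, the input $w$ is admissible at $x^\lambda_t$, so $x^\lambda_t\in\Rb$, and $x^\lambda_t\geq x_t$ gives $\varphi(\lambda)\leq\varphi(0)<0$. Hence $\varphi$ has no zero. By the intermediate value theorem it is negative throughout, and so $x^\lambda_t\in\Rb$ for all $\lambda$.
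\end{proof}

\begin{remark}
The second half of the proof, and with it the continuity of $K$, is needed only because $h$ is assumed to decrease on $\Rb$ alone. If $h(\cdot,v)$ is decreasing on $\R^n$, then \eqref{eq:copy} holds for every $z\geq x_t$ and itself shows that $x^{br}_t\in\Rb$. The comparison is then the whole proof.
\end{remark}

\subsection{Linear systems}
Now let
\begin{equation}\label{eq:linear}
\begin{gathered}
f(z,v)=Az+Bv,\qquad h(z,v)=Cz+Dv,\\
L(z,v)=Ez+Fv,\\
A,B,E,F\geq0,\qquad D>0.
\end{gathered}
\end{equation}
These sign conditions are what the assumptions of~\cite{tdj} impose on linear data, and $C$ is arbitrary. Write $\bar h(z,v)=\bar Cz+\bar Dv$. The formula $K_i(z)=(\bar y_{i,\max}-\bar C_iz)/\bar D_i$ applies at every state. Hence $u^{br}$ is feasible, and for each $t$ we can choose a constraint $i_t$ that is active under $u^{br}$ at time $t$.

The impulse responses of $\bar h$ and of $L$ are
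\begin{align*}
\bar g_0&=\bar D,& \bar g_t&=\bar CA^{t-1}B\quad(t\geq1),\\
m_0&=F,& m_t&=EA^{t-1}B\quad(t\geq1),
\end{align*}
and we put $s_t=m_0+\dots+m_t$. Let $u$ be any input sequence, with trajectory $x$, and let $\delta=u^{br}-u$. By linearity, the slack of $u$ in constraint $i_t$ and its loss in the objective are exactly
\begin{align}
\bar y_{i_t,\max}-\bar h_{i_t}(x_t,u_t)&=\sum_{k=0}^{t}\bar g_{i_t,t-k}\,\delta_k,\label{eq:slack}\\
J(u^{br})-J(u)&=\sum_{k=0}^{t_f}s_{t_f-k}\,\delta_k.\label{eq:gap}
\end{align}
Write the right-hand sides as $(\bar G\delta)_t$ and $S\delta$. The square matrix $\bar G$ is lower triangular with diagonal entries $\bar D_{i_t}>0$, and so is invertible.

\begin{theorem}\label{thm:iff}
Assume \eqref{eq:linear}. If $S\bar G^{-1}\geq0$, then $u^{br}$ is optimal. The converse holds if exactly one constraint is active under $u^{br}$ at each $t\in[0,t_f]$.
\end{theorem}
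\begin{proof}
A feasible $u$ has $\bar G\delta\geq0$ by \eqref{eq:slack}. If $S\bar G^{-1}\geq0$, it follows that $S\delta=(S\bar G^{-1})(\bar G\delta)\geq0$.

Conversely, suppose that $S\bar G^{-1}e_j<0$ for a standard basis vector $e_j$, and take $\delta=\varepsilon\bar G^{-1}e_j$ with $\varepsilon>0$. The sequence $u=u^{br}-\delta$ satisfies the constraints $i_t$ by \eqref{eq:slack}. All other constraints are strict under $u^{br}$, so $u$ is feasible for small $\varepsilon$. By \eqref{eq:gap}, $J(u)>J(u^{br})$.
\end{proof}

Under the hypothesis of the next theorem, a feasible input may exceed $u^{br}$ at some times. The quantity that stays ahead is the cumulative input.

\begin{theorem}\label{thm:concave}
Assume \eqref{eq:linear}, and suppose that the impulse response of each output of \eqref{eq:system} is decreasing on $[0,t_f]$. Then every feasible $u$ satisfies
\begin{equation}\label{eq:cumulative}
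\sum_{k=0}^{t}u_k\leq\sum_{k=0}^{t}u^{br}_k,\qquad t\in[0,t_f],
\end{equation}
and $u^{br}$ is optimal.
\end{theorem}
\begin{proof}
Constraint $0$ has the impulse response $1,0,0,\dots$, so all entries of $\bar g_t$ are decreasing on $[0,t_f]$. Let $u$ be feasible and put $\sigma_t=\delta_0+\dots+\delta_t$. The slack \eqref{eq:slack} is nonnegative. After summation by parts, this reads
\[
\bar D_{i_t}\sigma_t\geq\sum_{k=0}^{t-1}\bigl(\bar g_{i_t,t-k-1}-\bar g_{i_t,t-k}\bigr)\sigma_k,
\]
where the sum is empty for $t=0$. The coefficients on the right are nonnegative and $\bar D_{i_t}>0$. By induction, $\sigma_t\geq0$ for all $t\in[0,t_f]$, which is \eqref{eq:cumulative}. Since every $m_t\geq0$, summing \eqref{eq:gap} by parts gives
\[
J(u^{br})-J(u)=\sum_{k=0}^{t_f}m_{t_f-k}\,\sigma_k\geq0.\qedhere
\]
\end{proof}

\section{APPLICATION TO FAST CHARGING}\label{sec:charging}
Consider a model \eqref{eq:linear} in which $u_t$ is the charging current, $A$ is diagonal with entries in $[0,1]$, $C\geq0$, and $D\geq CB$. The single-particle and equivalent-circuit models of~\cite[Sec.~VI]{tdj} have this form for the sampling times prescribed there. Since
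\[
D\geq CB\geq CAB\geq CA^2B\geq\cdots,
\]
Theorem~\ref{thm:concave} applies. The delivered charge is proportional to the cumulative current. By \eqref{eq:cumulative}, bang-ride charging therefore maximizes it at all sampling instants at once. In particular, if a feasible protocol reaches a target charge within the horizon, then the bang-ride protocol reaches it no later.

\section{CONCLUSIONS}\label{sec:conclusions}
The two sufficient conditions of~\cite{tdj} for monotone optimal control problems have the same explanation: the selector stays ahead of every feasible competitor. It leads in input and state when the outputs decrease with the state, and in cumulative input when the problem is linear with a decreasing impulse response. In both cases, a forward induction takes the place of the perturbation analysis of an optimal solution.

\end{document}
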